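# Random Culprits Can Make Dynamic Backtracking Doubly Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

At a dead end, dynamic backtracking erases the most recent of the assignments responsible. Erasing an older one can cause a loop, while choosing at random restores termination with probability one. We determine the price of this remedy. On almost all 3-CNF formulas with $n$ variables and $6n$ clauses, a uniform choice needs $2^{2^{\Theta(n)}}$ backtracks, where the original rule needs at most $3^n$. This holds for all variable and value heuristics, provided that lookahead is limited to local consistency of order at most a small constant times $n$.

We also find a sharp threshold. Suppose that each older responsible assignment, having survived $\ell$ backtracks, is erased with probability $\alpha/(\ell+\alpha n)$. For Boolean problems, the worst-case expected number of backtracks is $2^{O(n\log n)}$ if $\alpha\le1$, and doubly exponential for every fixed $\alpha>1$.

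## 1. Introduction

Suppose that you are standing before a safe with fifteen two-position switches. The handle can be tried only when every switch is set and, unknown to you, no setting works. Depth-first search will discover this after 32,767 dead ends.

You might use dynamic backtracking instead (Ginsberg, 1993). After each failure you release one of the switches responsible, the *culprit*, and note that its old position is ruled out while the others stay where they are. You throw away any notes that depended on the released switch. As long as the culprit is the most recently set of the responsible switches, you are sure to finish.

It is tempting to pick other culprits, since an early mistake could then be repaired at once. Ginsberg proposes this in his Section 7.2.1, and shows on a safe with three switches that the search may then loop. There seems to be an easy cure: pick the culprit at random. The search can no longer be trapped, and it ends with probability one.

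But when does it end? If you always attend first to a switch with no position left, your chance of finishing within $10^{100}$ dead ends is below $10^{-30}$. We will show that typical unsatisfiable formulas cause the same doubly exponential behavior, and we will determine how quickly the randomness must fade with the age of an assignment if this behavior is always to be avoided.

Earlier work on the choice of culprit has dealt mainly with completeness and with experiments. McAllester (1993), Ginsberg and McAllester (1994) and Bliek (1998) secure termination by making the choice respect a partial order. Graph backtracking (Coutelier, Hader, & Kovács, 2026) permits an older culprit when a new clause is learned. Random backtrack points have been used by Prestwich (2001) and by Lynce and Marques-Silva (2007). Closest to our question are Pralet and Verfaillie (2005), who study rules for choosing the variable to unassign in decision repair (Jussien & Lhomme, 2002), on problems with and without solutions.

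The negative results known to us for dynamic backtracking are singly exponential. Baker (1994) found that it can be exponentially slower than simpler search, because it interferes with the variable heuristic. Lower bounds on resolution (Chvátal & Szemerédi, 1988; Ben-Sasson & Wigderson, 2001) apply to every heuristic, but cannot exceed $2^{O(n)}$. Razborov (2016) proved doubly exponential bounds in a different setting, for tree-like refutations of specially constructed formulas when clause width is restricted. We place no restriction on width.

Section 2 fixes notation, and Section 3 shows that random culprits lead to termination. Section 4 gives the lower bound, extends it to certain solvable problems, and shows that its exponent has the right order. We return to the safe in Section 5 and establish the threshold in Section 6. Section 7 is a summary. Proofs are collected in the appendix.

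## 2. Preliminaries

A CSP has $n\ge2$ variables, each with a nonempty set of at most $d$ values. A partial assignment is a set of variable–value pairs with distinct variables. The search maintains an ordered partial assignment $P$ and, for each variable $i$, a set $E_i$ of *eliminating explanations* $(v,S)$. Such an explanation *cites* the assigned variables in $S$, and records that no solution agrees with $P$ on $S$ and gives $i$ the value $v$.

An elimination mechanism $\epsilon(P,i)$ supplies valid explanations, at most one per value. It must eliminate at least those values of $i$ that would complete a violated constraint.

**Algorithm 2.1 (Dynamic backtracking with a culprit rule)**

1. *Begin with $P$ and every $E_i$ empty.*
2. *If $P$ assigns every variable, return it. Otherwise select an unassigned variable $i$, and add to $E_i$ the explanations in $\epsilon(P,i)$ for values not yet eliminated.*
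3. *If $i$ has an uneliminated value, choose one, say $v$, append $(i,v)$ to $P$, and go to step 2.*
4. *Otherwise we are at a* dead end. *Let $E$ be the set of variables cited in $E_i$. If $E$ is empty, return failure.*
5. *Let the culprit rule choose $j\in E$. Remove $(j,v_j)$ from $P$, delete every explanation that cites $j$, add $(v_j,E-\{j\})$ to $E_j$, and go to step 2.*

Choosing the most recently assigned $j$ gives Ginsberg's Algorithm 4.3.

An execution of Algorithm 2.1 is an *ordinary run*. An *extended run* may also do any of the following before step 2:

- erase assigned variables, together with the explanations that cite them;
- discard explanations;
- add valid explanations for uneliminated values of unassigned variables.

Extended runs thus include restarts and propagation. By the *heuristics* we mean all choices other than that of the culprit. They may be random, may depend on the whole history, and may use unlimited computation.

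We will need to distinguish between different occasions on which a variable receives the same value.

**Definition 2.2** *Each assignment made in step 3 is a new* binding, *which is* alive *until it is removed from $P$. Number the dead ends $1,2,\ldots$. The bindings of the variables in $E$ at dead end $t$ are* blamed *there, and form the set $N_t$. The one erased is $c_t$. The others are* spared, *and form the set $A_t$. The* age *of a binding is the number of earlier dead ends at which it was alive.*

We also read $N_t$ as a partial assignment, the nogood found at $t$.

A lower bound must limit the elimination mechanism, which could otherwise solve the problem by itself. We use the description of local consistency by pebble games (Kolaitis & Vardi, 2000).

**Definition 2.3** *A* $w$-strategy *is a nonempty set $H$ of partial assignments, each of size at most $w$ and violating no constraint, such that*

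1. *$H$ is closed under subsets, and*
2. *if $h\in H$, $|h|<w$ and $x$ is a variable, some member of $H$ contains $h$ and assigns $x$.*

*The strategy* uses *$(x,v)$ if $\{(x,v)\}\in H$. It* agrees with *a partial assignment $N$ if, for each $(x,v)\in N$, it uses no other value of $x$.*

**Definition 2.4** *Let $a\ge1$. An explanation $(v,S)$ about to be added to $E_i$ is* $a$-local *if there is no $a$-strategy that agrees with $P$ on $S$, uses $(i,v)$, and uses none of the values eliminated by stored explanations that cite only variables in $S$. A run is $a$-local if every explanation added outside step 5 is $a$-local.*

The condition becomes weaker as $a$ grows. For constraints of arity at most $k$, constraint checking, forward checking and arc consistency are all $(k+1)$-local, provided that each explanation cites the assignments on which its inference rests. The definition allows stored eliminations to be propagated, as they are by Jussien, Debruyne and Boizumault (2000).

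## 3. Random culprits

The *uniform rule* gives all blamed bindings the same chance of being erased. More generally, a rule is *$\delta$-noisy* if each blamed binding is chosen with probability at least $\delta$. Here and below, the probabilities used by a rule are conditional on the whole history.

Ginsberg's termination argument can be adapted to start from any state of the search. A long enough sequence of most recent culprits therefore always ends an ordinary run.

**Proposition 3.1** *Let $D=(d+1)^n$. If the most recent blamed binding is always chosen with probability at least $\rho>0$, the expected number of dead ends in an ordinary run is at most $D\rho^{-D}$.*

For the original rule this bound is $D$. For the uniform rule it is $Dn^D$. The latter looks very wasteful, since it gives the search no credit for anything short of a perfect streak of luck. We will see that its doubly exponential form cannot be improved.

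## 4. The lower bound

Our central result involves no probability. It says that on a problem that resists local consistency, any culprit rule that reaches a refutation must be extremely lenient toward some binding.

**Theorem 4.1** *Let $H$ be a $3a$-strategy for a CSP, and put*
$$\Lambda=\frac{2^{a^2/(2n)}}{4n}.$$
*In an $a$-local extended run, suppose that $T$ is the first dead end with $N_T\in H$ and $|N_T|\le a$. Then some binding is blamed at more than $\Lambda$ of the dead ends $1,\ldots,T$.*

Every run that returns failure has such a $T$, because $\emptyset\in H$.

**Corollary 4.2** *Suppose that a CSP has a $3a$-strategy, and consider $a$-local extended runs. Under a $\delta$-noisy rule, the probability of reaching $T$ within $t$ dead ends, and hence that of returning failure within $t$ dead ends, is at most*
$$nt\,e^{-\delta(\Lambda-1)}. \tag{1}$$
*If $\Lambda\ge n$, the rule that always erases the oldest blamed binding never returns failure.*

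Both statements remain true if every nogood of at most $a$ variables is permanently added to the constraints when it is found. Before $T$, no such nogood belongs to $H$, so $H$ is still a strategy for the enlarged problem.

**Theorem 4.3** *Fix $\Delta\ge6$. There is a $\beta>0$ such that, with probability tending to one, a random 3-CNF formula with $n$ variables and $\lceil\Delta n\rceil$ clauses is unsatisfiable and has the following properties, for all heuristics whose runs are $\lfloor\beta n\rfloor$-local.*

1. *Under the uniform rule, an ordinary run meets $2^{2^{\Theta(n)}}$ dead ends, both in expectation and with probability $1-o(1)$.*
2. *The lower bound on the number of dead ends needed to finish also holds for extended runs, and for every $2^{-\beta n}$-noisy rule.*
3. *Under the oldest-culprit rule, no run terminates.*

By the second part, even a search that follows Ginsberg's rule with all but exponentially small probability can lose an entire exponential.

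The difficulty is not confined to refutations. Take an unsolvable CSP with a $3a$-strategy $H$, and delete the values that $H$ does not use. Give every variable a new value $*$, and let every constraint allow the all-$*$ tuple. Finally, require of each pair of variables that both or neither take the value $*$. The resulting *starred problem* has exactly one solution.

**Proposition 4.4** *Consider $a$-local ordinary runs on the starred problem under a $\delta$-noisy rule. If the first value assigned is not $*$, the probability of finding the solution within $t$ dead ends is at most (1). A first value chosen uniformly from those available differs from $*$ with probability at least $1/2$.*

One might hope to replace $a^2/n$ by $a$ in these bounds. That is impossible, because clever heuristics can protect their work by making copies of it.

**Theorem 4.5** *Let $\Gamma$ be an unsolvable CSP with $m=qb$ variables, at most $d$ values per variable, and arity at most $k$, where $k\ge2$. There is an unsolvable CSP with $n=m(q+1)/2$ variables, and the same bounds $d$ and $k$, that has a $w$-strategy whenever $\Gamma$ does. On this problem, suitable heuristics give $k$-local extended runs that return failure under the uniform rule after $\exp(O(nd^{\,b}\log n))$ dead ends in expectation.*

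Take for $\Gamma$ one of the formulas of Theorem 4.3, so that $a=\Theta(m)$ and $b=\Theta(a^2/n)$. Once $a^2/n$ exceeds a large constant times $\log n$, the best heuristics for $a$-local extended runs need $2^{2^{\Theta(a^2/n)}}$ dead ends in expectation under the uniform rule.

## 5. An example

The safe of the introduction is a CSP $\Pi_n$ with $n\ge3$ Boolean variables. It has a single constraint, which involves all of them and allows nothing. The mechanism eliminates the values of a variable only when all the other variables are assigned, and then cites them all.

A run is *attentive* if, whenever some variable has no values left, step 2 selects such a variable. The cheapest-first heuristic has this property.

**Proposition 5.1** *In an attentive ordinary run that returns failure on $\Pi_n$, some binding is spared at least $2^{n-3}$ times. Under the uniform rule, the probability that such a run finishes within $t$ dead ends is at most*
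$$nt\left(1-\frac1{n-1}\right)^{2^{n-3}}.$$

For $n=15$ we have $(13/14)^{4096}<2\cdot10^{-132}$, which gives the figure in the introduction.

## 6. Respect for age

If some bindings have to live for a long time, it is natural to disturb a binding less often as it grows older. For $\alpha>0$, let $R_\alpha$ be the following rule. Each blamed binding other than the most recent is chosen with probability
$$\frac{\alpha}{\ell+\alpha n},$$
where $\ell$ is its age. The most recent blamed binding receives the remaining probability, which is at least $1/n$.

Under $R_\alpha$, any blamed binding can be erased at any dead end. The rules treat a new binding identically, and their chances of erasing an old one out of turn differ only by a constant factor. That factor is decisive.

**Theorem 6.1**

1. *If $0<\alpha\le1$, then for every CSP and all heuristics, the expected number of dead ends in an ordinary run under $R_\alpha$ is $(nd)^{O(n)}$.*
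2. *If $\alpha>1$ is fixed, an attentive ordinary run on $\Pi_n$ under $R_\alpha$ meets $2^{2^{\Omega(n)}}$ dead ends with probability $1-o(1)$.*

The first part needs only that a binding of age $\ell$, when it is not the most recent one blamed, be chosen with probability at most $1/(\ell+2)$. It therefore applies to any method of proposing culprits. We accept the proposal with probability $1/(\ell+2)$, and otherwise use the most recent culprit.

## 7. Summary

### 7.1 Why it happens

Dynamic backtracking can remember a conclusion only by holding fixed the bindings that it cites. When the conclusions mention a constant fraction of the variables, only a few can be held on disjoint sets of bindings. Some binding must then support a stored conclusion while being blamed for exponentially many other failures, and each of those failures gives a noisy rule a chance to erase it. Theorem 4.5 escapes by supplying spare variables, and the first part of Theorem 6.1 by making long survival likely enough.

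Several ingredients are borrowed. Branching only where a strategy leaves a choice is the idea behind the game of Pudlák and Impagliazzo (2000) and the tree-like size–width relation of Ben-Sasson and Wigderson (2001). Our count of live bindings adapts the pebbling argument for binary trees (Paterson & Hewitt, 1970). The second part of Theorem 6.1 uses the multi-scale method familiar from percolation theory. The logarithmic loss per level in the first part resembles that of universal restart schedules (Luby, Sinclair, & Zuckerman, 1993).

### 7.2 Future work

Theorem 4.1 says nothing when $a=O(\sqrt n)$, which is the range relevant to uncolorable planar maps. Theorem 4.5 shows that a general improvement is impossible for extended runs, but its heuristics erase variables deliberately. Ordinary runs may obey a stronger bound. We also do not know whether $(nd)^{O(n)}$ in Theorem 6.1 can be replaced by $(d+1)^{O(n)}$, and we have not tested $R_1$ experimentally.

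## A. Proofs

### Termination

**Proof of Proposition 3.1.** The *level* of a stored explanation is the position in $P$ of the last variable it cites, or 0 if it cites none. An explanation of level $\ell$ that eliminates $v$ for $x$ *excludes* every partial assignment containing both $(x,v)$ and the first $\ell$ entries of $P$. Steps 2 and 3 never shrink the set of excluded assignments.

Consider a backtrack to the most recent blamed binding, in position $\pi$. Explanations of level below $\pi$ survive, and so do their prefixes of $P$. Anything excluded by an explanation of level at least $\pi$ contains the first $\pi$ entries of $P$. The new explanation has level below $\pi$ and excludes every such assignment. Moreover, the assignment consisting of exactly those $\pi$ entries was not excluded before, since no pair in $P$ is eliminated. The excluded set therefore grows strictly.

There are fewer than $D$ nonempty partial assignments, so $D$ such backtracks cannot occur consecutively. From any state, the run thus ends within $D$ further dead ends with probability at least $\rho^D$. □

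### The lower bound

Fix a run as in Theorem 4.1. Write $r\to t$, and say that $r$ is *linked* to $t$, if $r<t$ and $A_r\subseteq N_t$ as sets of bindings. The bindings of $A_r$ are then alive at every dead end from $r$ to $t$. A *chain* is a sequence of dead ends, each linked to the next.

**Lemma A.1** *Every $a$-strategy that agrees with $N_t$ uses $c_r$ for some $r\to t$.*

**Proof.** Suppose that $G$ agrees with $N_t$ and uses no such $c_r$. Consider the explanations added before dead end $t$ whose cited bindings all lie in $N_t$. We show, in order of addition, that $G$ uses none of the values they eliminate.

If the explanation was added in step 5 at dead end $r$, then $r\to t$ and the claim is our assumption. Otherwise it was $a$-local. The strategy $G$ agrees with its cited bindings. By induction, $G$ uses no value eliminated by an explanation that was stored at the time and cited only those bindings. Definition 2.4 gives the claim.

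At dead end $t$, such explanations eliminate every value of some variable. But $G$ uses a value of every variable. □

A *block* is a finite nonempty set of dead ends in which every member except the last, the *top*, is linked to another member. Each member is thus joined to the top by a chain within the block. The block *owns* the culprits of its members other than the top. A binding is the culprit of at most one dead end.

**Lemma A.2** *A binding blamed at a member of a block with top $u$ either belongs to $N_u$ or is owned by the block, and not both.*

**Proof.** If $\tau\in N_r$ and $r\to r'$, then $\tau=c_r$ or $\tau\in N_{r'}$. Apply this along a chain to $u$. An owned binding is erased before $u$, and so is not in $N_u$. □

For a set $Z$ of dead ends, let $B(u,Z)$ consist of $u$ and all dead ends joined to $u$ by a chain whose members other than $u$ lie in $Z$. This is a block with top $u$.

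**Lemma A.3** *If $s$ is the earliest member of $Z$ linked to $u$, then $B(s,Z)$ and $B(u,Z-\{s\})$ are disjoint.*

**Proof.** Otherwise let $r$ be their latest common member. As $r\le s<u$, we have $r\in Z-\{s\}$, and hence $r<s$. So $r$ is not linked to $u$, and there is a binding $\tau\in A_r-N_u$.

Take a chain from $r$ to $u$ in $B(u,Z-\{s\})$. Take also a chain from $r$ to $s$ in $B(s,Z)$, and append $u$. Both chains are blocks with top $u$, so both own $\tau$. The dead end whose culprit is $\tau$ therefore lies on both and differs from $u$. It is later than $r$, because $\tau$ is spared at $r$. This contradicts the choice of $r$. □

Every block has *rank* 0. A block has rank $m+1$ if it contains disjoint blocks $B_0$ and $B_1$ of rank $m$ such that the top of $B_0$ is linked to the top of $B_1$. Rank passes to larger blocks, and rank $m+1$ implies rank $m$. A block of rank $m+g$ contains $2^g$ disjoint blocks of rank $m$.

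Call a dead end $r$ *wide* if $|N_r|>a$, so that $|A_r|\ge a$.

**Lemma A.4** *There is a block of rank $a$ with top $T$ whose other members are all wide.*

**Proof.** For $h\in H$ with $|h|\le2a$, put
$$H_h=\{f:\ |f|\le a,\ f\cup h\in H\}.$$
This is an $a$-strategy contained in $H$, and it shrinks as $h$ grows. Say that $h$ *forces* $N$ if $H_h$ agrees with $N$. Then $h$ forces itself, and forces whatever its subsets force. If $h$ forces $N$ and $|N|\le a$, then $N\in H$: the strategy $H_h$ has a member on exactly the variables of $N$, and that member must be $N$.

Let $Z_h$ be the set of wide dead ends $r<T$ such that $H_h$ uses $c_r$. We claim:

> If $u\le T$, $h\in H$, $|h|\le 2a-m$ and $h$ forces $N_u$, then $B(u,Z_h)$ has rank $m$.

We use induction on $m$ and, for fixed $m$, on $u$. The case $m=0$ is trivial, so let $m\ge1$.

Lemma A.1, applied to $H_h$, gives $r\to u$ with $h\cup\{c_r\}\in H$. This assignment has size at most $2a$ and forces $N_r$. Since $r<T$, the definition of $T$ shows that $r$ is wide. Thus some member of $Z_h$ is linked to $u$. Let $s$ be the earliest, and write $c_s=(x,v)$.

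If $h$ forces $\{(x,v)\}$, it forces $N_s$. By induction on $u$, the block $B(s,Z_h)$ has rank $m$, and it is contained in $B(u,Z_h)$.

Otherwise $H$ contains both $h_0=h\cup\{(x,v)\}$ and $h_1=h\cup\{(x,v')\}$ for some $v'\ne v$. Now $h_0$ forces $N_s$ and $h_1$ forces $N_u$, so $B(s,Z_{h_0})$ and $B(u,Z_{h_1})$ have rank $m-1$. We have $Z_{h_0}\subseteq Z_h$ and $Z_{h_1}\subseteq Z_h-\{s\}$. The two blocks therefore lie in $B(u,Z_h)$, and are disjoint by Lemma A.3. As $s\to u$, the claim follows.

Now take $u=T$, $h=N_T$ and $m=a$. □

**Lemma A.5** *Suppose that no binding is blamed at more than $L$ of the dead ends $1,\ldots,T$, and let $g$ be a positive integer with $2^g>nL$. Let $B\subseteq\{1,\ldots,T\}$ be a block of rank $m(g+1)$ whose members other than the top are wide. Then at some member of $B$, at least $ma$ bindings owned by $B$ are alive.*

**Proof.** The case $m=0$ is trivial. Assume the lemma for $m$, and let $B$ have rank $(m+1)(g+1)$ and top $t$.

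The block $B$ contains $2^g$ disjoint blocks of rank $m(g+1)+1$. At most $nL$ members of $B$ blame a binding of $N_t$, so one of these blocks, $B'$, has no such member. By Lemma A.2,
$$\text{every binding blamed in } B' \text{ is owned by } B. \tag{2}$$

Inside $B'$ are disjoint blocks $B_0$ and $B_1$ of rank $m(g+1)$, with tops $s\to u$. For $e=0,1$, induction gives a dead end $p_e\in B_e$ at which $ma$ bindings owned by $B_e$ are alive. Put $C_0=B_0\cup\{u\}$ and $C_1=B_1$. These blocks have the same top $u$ and no other common member, so they own disjoint sets of bindings.

Let $p_e$ be the later of $p_0$ and $p_1$. A chain from $p_{1-e}$ to $u$ in $C_{1-e}$ contains a link $r\to r'$ with $r<p_e\le r'$. The dead end $r$ is wide, and all bindings of $A_r$ are alive at $p_e$. By Lemma A.2, each of them is in $N_u$ or is owned by $C_{1-e}$. In neither case is it owned by $C_e$.

These bindings are therefore distinct from the $ma$ already counted at $p_e$, making at least $(m+1)a$ in all. Each is blamed in $B'$, and so is owned by $B$ according to (2). □

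**Proof of Theorem 4.1.** Let $L$ be the largest number of times that a binding is blamed up to $T$. Lemma A.4 provides a wide dead end, so $L\ge1$ and $a<n$. Put $g=\lfloor\log_2 nL\rfloor+1$. At most $n$ bindings are alive at once, so Lemmas A.4 and A.5 give
$$a\left\lfloor\frac a{g+1}\right\rfloor\le n.$$
Hence $g+1>a^2/(n+a)>a^2/(2n)$, and $nL\ge2^{g-1}>2^{a^2/(2n)}/4$. □

**Proof of Corollary 4.2.** The bound is trivial if $\Lambda\le1$. Otherwise, identify a binding by its variable and the dead end at which it is first blamed. There are at most $nt$ possibilities within $t$ dead ends. For each of them, the probability of being spared $m$ times is at most $(1-\delta)^m$. If $T\le t$, one of them is spared more than $\Lambda-1$ times. The union bound gives (1).

Under the oldest-culprit rule, a binding is spared only when an older one is erased. At most $n-1$ older bindings are alive when it is made, so it is blamed at most $n$ times. □

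**Proof of Theorem 4.3.** The expected number of solutions is at most $2^n(7/8)^{\Delta n}$, which tends to zero. We use two published results.

- For fixed $\Delta$, with probability tending to one, every resolution refutation of the random formula contains a clause of width $\Omega(n)$ (Ben-Sasson & Wigderson, 2001).
- A 3-CNF formula with no resolution refutation of width $w\ge3$ has a $(w+1)$-strategy (Atserias & Dalmau, 2008).

The formula therefore has a $3a$-strategy with $a=\lfloor\beta_0n\rfloor$, for a constant $0<\beta_0<1$. Put $\beta=\beta_0^2/6$. The runs in question are $a$-local, and $\Lambda\ge2^{2\beta n}$ for large $n$.

If $2^{-\beta n}\le\delta\le1$, then $\delta(\Lambda-1)\ge2^{\beta n}-1$. So (1) tends to zero for $t=\lfloor\exp(2^{\beta n-1})\rfloor$. This proves the lower bounds, the uniform rule being $(1/n)$-noisy. The upper bound follows from Proposition 3.1 with $\rho=1/n$, together with Markov's inequality. The last part follows from Corollary 4.2, since there is no solution to return. □

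**Proof of Proposition 4.4.** The set $H$ remains a $3a$-strategy. Since $P$ violates no constraint, it never contains $*$ together with another value. If the first value is not $*$, then $P$ must become empty before any variable receives $*$. In an ordinary run, this requires a dead end with $N_t=P=\{(x,v)\}$ and $v\ne*$. That nogood is in $H$, so $T$ is reached before the solution, and Corollary 4.2 applies.

At the first selection, the members of $H$ of size at most $a$ form an $a$-strategy that uses every value other than $*$. No $a$-local explanation can eliminate any of those values. □

### Copies

**Proof of Theorem 4.5.** Let the variables of $\Gamma$ be $x_1,\ldots,x_m$. For $1\le\ell\le q$, *layer* $\ell$ consists of copies $x_1^\ell,\ldots,x_{\ell b}^\ell$. Require $x_j^\ell=x_j^{\ell+1}$ whenever both exist, and impose $\Gamma$ on layer $q$. This problem is unsolvable and has $m(q+1)/2$ variables.

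Given a $w$-strategy $H$ for $\Gamma$, take the assignments of size at most $w$ that give equal values to copies of the same variable and induce a member of $H$. They form a $w$-strategy for the new problem.

*The reference run.* Order the variables by layer and then by index. Consider the deterministic run that uses this order, a fixed value order, plain constraint checking and the most recent culprit. After each backtrack, it erases all variables beyond the culprit and empties their elimination sets. This is backjumping, and it returns failure.

*Stage* $\ell$ consists of the last $b$ variables of layer $\ell$ and, if $\ell<q$, the first $\ell b$ variables of layer $\ell+1$. The stages are consecutive intervals of the order. The stage of a dead end is that of the variable left without values.

A dead end of stage $\ell$ blames only layers $\ell$ and higher. Indeed, the constraints joining its variable to earlier variables lie in those layers. Its other explanations come from previous dead ends at later variables, to which the claim applies by induction.

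A *visit* to layer $\ell$ begins when layer $\ell-1$ has just been completed, or at the start if $\ell=1$. It ends just before the next dead end of stage below $\ell$, or with failure. Lower layers are untouched during a visit.

The first $(\ell-1)b$ variables of layer $\ell$ are assigned at most once in a visit, since a backtrack to one of them leaves it without values. A visit thus completes layer $\ell$ at most $d^b$ times. It has at most $bd^b$ dead ends at the last $b$ variables of that layer. If $\ell<q$, each completion is followed by one visit to layer $\ell+1$ and at most $\ell b$ dead ends at the other variables of stage $\ell$. So a visit has at most $M=md^b$ dead ends of stage $\ell$, and the rest lie in at most $d^b$ visits to layer $\ell+1$.

*The heuristics.* Follow the reference run. If the random culprit differs from the reference culprit at a dead end of stage $\ell$, erase layers $\ell$ and higher and empty their elimination sets. This restores the state at the beginning of the current visit to layer $\ell$, which we then attempt again.

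Let $U_\ell$ be the largest expected number of dead ends needed to complete a visit to layer $\ell$, with $U_{q+1}=0$. An attempt succeeds with probability at least $n^{-M}$, and has expected cost at most $M+d^bU_{\ell+1}$. Hence
$$U_\ell+1\le 2Mn^M(U_{\ell+1}+1).$$
Since $qM\le2nd^b$, we obtain $U_1=\exp(O(nd^b\log n))$. □

### The example

Consider an attentive ordinary run on $\Pi_n$. Call a dead end *full* if $n-1$ variables are assigned there. We first check two facts by induction:

- at each dead end, the variable without values has an explanation that cites every assigned variable;
- after each backtrack, only the variable just erased can be without values.

If the erased variable has no values, it is selected at once, and its newest explanation cites every assigned variable. Otherwise the search proceeds to a full dead end, where the mechanism supplies such an explanation. In either case the next backtrack deletes that explanation, and only the erased variable gains one. This proves both facts.

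In particular, every dead end blames all live bindings, and no explanation supplied by the mechanism survives a backtrack.

Treat the start as backtrack 0, with $A_0=\emptyset$. A *stretch of size $M$* is a link $r\to t$ such that

- after backtrack $r$, every variable has a value left, and
- there is a set $X$ of $M$ variables that have no explanations just after backtrack $r$ and are unassigned at $t$.

Its *length* is $t-r$. A binding *covers* the stretch if it is spared at each of $r,\ldots,t-1$.

**Lemma A.6** *Let $r\to t$ be a stretch of size $M\ge1$.*

1. *Its length is at least $2^{M-1}$.*
2. *If $M\ge3$, the interval $[r,t]$ contains a stretch of size $M-2$ covered by a binding made after $r$.*
3. *If $M\ge4$, the interval contains two stretches of size $M-3$, each covered by a binding made after $r$, such that the first ends no later than the second begins.*

**Proof.** Suppose that $M\ge2$. Replace $t$ by the first dead end after $r$ at which all of $X$ is unassigned. It is not full, whereas $r+1$ is full. So $t-1>r$, and dead end $t$ occurs at the variable erased at $t-1$, with no assignment in between. By the choice of $t$, that variable is in $X$. Also $t-1\to t$.

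We may therefore let $s$ be the earliest dead end after $r$ that is linked to $t$ and erases a variable of $X$. Call this variable $x$. Any explanation held by a variable of $X$ just after backtrack $s$ was created at some $s'$ with $r<s'\le s$ and $A_{s'}\subseteq A_s\subseteq N_t$. Hence $s'=s$. Thus $x$ has just one explanation, and the other members of $X$ have none.

It follows that $s\to t$ is a stretch with the set $X-\{x\}$. So is $r\to s$, because $A_r\subseteq N_s\subseteq N_t\cup\{c_s\}$. This splitting proves part 1 by induction.

For part 2, split $r\to s$ in the same way. Its second piece has size $M-2$, and begins at a dead end $s'$, with $r<s'<s$, that erases a variable of $X$. By the choice of $s$, some binding of $A_{s'}$ is not in $N_t$, and so is not in $A_r$. That binding was made after $r$ and covers the piece.

For part 3, apply part 2 to both $r\to s$ and $s\to t$. □

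**Proof of Proposition 5.1.** A run that returns failure is a stretch of size $n$. By parts 2 and 1 of Lemma A.6, some binding is spared at least $2^{n-3}$ times. At most $n-1$ bindings are blamed at a dead end, so the union bound used for Corollary 4.2 gives the stated probability. □

### The threshold

**Proof of Theorem 6.1, part 1.** Since $\alpha\le1$ and $n\ge2$, a binding of age $\ell$ that is not the most recent one blamed is chosen with probability at most $1/(\ell+2)$.

Start from the beginning of the run or from any backtrack. Count dead ends until one of the first $\pi$ positions of $P$ is erased or the run ends. Let $W_\pi$ be the supremum, over histories, of the expected count. Then $W_{n-1}\le1$, and we want to bound $W_0$.

Fix $\pi\ge1$ and a positive integer $W\ge W_\pi$. Call the following events *good*:

- the run ends;
- a position below $\pi$ is erased;
- position $\pi$ is erased when it holds the most recent blamed binding.

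Any other erasure of position $\pi$ is *bad*.

A good event of the third kind stores an explanation that lasts until a position below $\pi$ is erased. There can be at most $nd$ such explanations. Hence $W_{\pi-1}\le(nd+1)G$, where $G$ bounds the expected wait for a good event.

While waiting, let $y$ count the dead ends since the last bad event, or since the wait began if there has been none. The binding in position $\pi$ was alive at all of them. The next dead end is therefore bad with probability at most $1/(y+2)$. Put $K=2W$, regard a good event as moving $y$ to $K$, and let
$$\phi(y)=(y+1)\sum_{j=1}^{y}\frac1j .$$
For $y<K$, the expected next value of $\phi$ is at least
$$\frac{y+1}{y+2}\,\phi(y+1)=\phi(y)+1.$$
So $y$ reaches $K$ after at most $\phi(K)$ steps in expectation.

If no good event has occurred by then, wait for the next event, good or bad. This takes at most $W$ dead ends in expectation, and each is bad with probability at most $1/(K+2)$. The event is therefore bad with probability at most $W/(K+2)<1/2$, in which case we begin again. Thus we may take $G=2(\phi(K)+W)$, and
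$$W_{\pi-1}=O(nd\,W\log 2W).$$

For a sufficiently large constant $C$, the right side is at most $(nd)^CW$ whenever $W\le(nd)^{Cn}$. Iterating from $W_{n-1}\le1$ gives $W_0\le(nd)^{Cn}$. □

**Proof of Theorem 6.1, part 2.** On $\Pi_n$, every live binding is blamed at every dead end. Each, including the most recent, is chosen with probability at least $\alpha/(\ell+\alpha n)$. The probability that a new binding is spared at least $\theta$ times is therefore at most
$$\prod_{\ell=0}^{\theta-1}\left(1-\frac{\alpha}{\ell+\alpha n}\right)\le\left(\frac{\alpha n}{\theta}\right)^{\alpha}. \tag{3}$$

Let $\gamma=\min\{1/4,(\alpha-1)/5\}$, and define
$$M_m=\lfloor n/2\rfloor+3m,\qquad \theta_0=2^{M_0-3},\qquad \theta_{m+1}=\theta_m\lceil\theta_m^\gamma\rceil .$$
Let $p_m$ be the supremum, over $r_0$ and histories up to backtrack $r_0$, of the conditional probability that $[r_0,r_0+2\theta_m]$ contains a stretch of size $M_m$. We show that $p_m\le\theta_m^{-3\gamma}$ for all $m$, once $n$ is large. Part 1 of Lemma A.6 gives $p_0=0$.

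Write $\theta=\theta_m$, and call a stretch of size $M_m$ *short* if its length is at most $\theta$. Suppose that $[r_0,r_0+2\theta_{m+1}]$ contains a stretch of size $M_{m+1}$. By part 3 of Lemma A.6, one of two things happens.

*(i) A binding made in this interval is spared more than $\theta$ times.* Identify a binding by its variable and the first dead end at which it is alive. By (3), this case has probability at most $2n\theta_{m+1}(\alpha n/\theta)^\alpha$.

*(ii) The interval contains two short stretches, one after the other.* Put $K=2\theta_{m+1}/\theta\le4\theta^\gamma$. Every short stretch in the interval lies in one of the windows $[r_0+j\theta,\ r_0+(j+2)\theta]$ with $0\le j<K$. So the probability that there is one is at most $Kp_m$.

Let $\sigma$ be the first dead end at which a short stretch in the interval is completed. This is a stopping time. In case (ii), another short stretch lies in $[\sigma,\sigma+2\theta_{m+1}]$. Given the history up to backtrack $\sigma$, that again has probability at most $Kp_m$. Case (ii) thus has probability at most $(Kp_m)^2$.

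We have $\theta_{m+1}\le2\theta^{1+\gamma}$ and $1+\gamma-\alpha\le-4\gamma$. Adding the two cases and using the inductive hypothesis,
$$p_{m+1}\le\bigl(4n(\alpha n)^\alpha+16\bigr)\,\theta^{-4\gamma}.$$
Since $\gamma\le1/4$, we also have $\theta_{m+1}^{-3\gamma}\ge\frac12\theta^{-15\gamma/4}$. The induction therefore goes through provided that
$$\theta_0^{\gamma/4}\ge 2\bigl(4n(\alpha n)^\alpha+16\bigr).$$
This holds for large $n$, because $\theta_0$ is exponential in $n$.

Finally, take $m=\lfloor n/6\rfloor$, so that $M_m\le n$. A run that returns failure is a stretch of size $M_m$. It does so within $\theta_m$ dead ends with probability at most $\theta_m^{-3\gamma}=o(1)$, and $\log_2\theta_m\ge(1+\gamma)^{\lfloor n/6\rfloor}$. □
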